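# PATHWISE FUSION WITHOUT SPLITTING

Claude

*Autonomous unpublished manuscript*

The pathwise algorithm of Friedman, Hastie, Höfling and Tibshirani for the two-dimensional fused lasso never separates pixels once it has fused them, although the exact solution sometimes does. We determine how much this can cost. On an $n\times n$ grid, the worst ratio of the computed criterion to the optimal one has exact order $n^{2/3}$, and the same holds in every higher dimension. For noisy images the answer is very different. If the gray levels are separated by a fixed multiple of the noise level, the algorithm obeys the standard risk bounds for the exact fused lasso, up to a term that is exponentially small in the squared contrast. This holds on every graph of bounded degree, whatever its size. Some contrast is necessary: below a fixed level, the algorithm can be inconsistent for every choice of the penalty.

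*Key words and phrases.* Fused lasso, total variation denoising, path algorithm, region merging.

## 1. Introduction

This paper is about the output of a fast algorithm for the fused lasso signal approximator. Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices, called pixels, and maximum degree $\Delta$. Given data $y\in\mathbb R^V$, the criterion is

$$
f_\lambda(\beta)=\tfrac12\|y-\beta\|^2+\lambda T(\beta),\qquad T(\beta)=\sum_{uv\in E}|\beta_u-\beta_v|. \tag{1}
$$

We write $\hat\beta(\lambda)$ for its minimizer. The $L_1$ penalty on $\beta$ itself is omitted, since it can be restored by soft-thresholding [Friedman et al. (2007), Proposition 1].

Friedman et al. (2007) increase $\lambda$ from zero in small steps. Whenever neighboring fitted values agree, they collapse the corresponding pixels into one, so the problem keeps getting smaller. They proved that fused pixels stay fused on a chain, and guessed that the procedure is also exact in two dimensions.

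It is not exact, because fused groups can split. Hoefling (2010) and Tibshirani and Taylor (2011) gave exact path algorithms that allow for this. Conditions that rule out splits were found by Bach (2011), Hocking et al. (2011) and Chiquet, Gutierrez and Rigaill (2017). Ignoring splits has nonetheless remained a useful shortcut. Hoefling (2010) studies a version of it by simulation, and Zhang and Terada (2025) use it for convex clustering. We know of no earlier bound on its approximation ratio or its risk on graphs where splits occur.

So how good is the fit that the algorithm actually returns? We give three answers.

- *Arbitrary data.* The criterion is within a factor $6(\Delta/h)^{2/3}$ of its minimum, where $h$ is the Cheeger constant of $G$. On grids of side $n$ this is $O(n^{2/3})$, and the order is attained (Proposition 2).
- *Noisy images.* On the square grid, suppose the true gray levels are at least $6.3\sigma$ apart. Then the algorithm attains the risk bound $O(\sigma T(\theta)\log n+\sigma^2)$ that Hütter and Rigollet (2016) proved for $\hat\beta$, where $\theta$ is the true image (Proposition 3 and Corollary 1).
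- *Low contrast.* There is a two-level image with independent bounded noise for which $\hat\beta$ is consistent, but no point on the computed path is (Proposition 4).

The main difficulty is in the second result. At a fixed signal-to-noise ratio, a positive fraction of all pixels can look as if they belong to the wrong gray level, and fusions involving them are never undone. A monotonicity formula (Lemma 3) shows that only the mistakes connected to a true edge have to be paid for.

## 2. Pathwise algorithms with permanent fusion

The *groups* of a vector are the maximal connected sets on which it is constant. For $W\subset V$, let $\partial W$ be the set of edges with exactly one end in $W$. We write $\oplus$ for symmetric difference, and $x(W)=\sum_{v\in W}x_v$.

A *merge path* $\tilde\beta(\lambda)$ is specified by times $0=t_0<\dots<t_L<t_{L+1}=\infty$ and successively coarser partitions $P_0,\dots,P_L$ of $V$ into connected *cells*. We require that:

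1. $y$ is constant on the cells of $P_0$;
2. for $t_k\le\lambda\le t_{k+1}$, $\tilde\beta(\lambda)$ minimizes $f_\lambda$ among vectors that are constant on the cells of $P_k$.

The intervals share endpoints, so cells are joined only when their fitted values agree. A set is *available* at $\lambda\in[t_k,t_{k+1})$ if it is a union of cells of $P_k$. Since cells are connected, $W$ is available exactly when no edge of $\partial W$ lies inside a cell.

Our upper bounds hold for every merge path. Thus the step sizes and the choice of which fusions to keep are arbitrary, provided each collapsed problem is solved exactly.

Our lower bounds concern the *greedy path*, which joins adjacent cells as soon as their fitted values agree. On this path, neighboring values cannot cross without fusing. Hence, for every edge $uv$,

$$
y_u\le y_v\quad\Longrightarrow\quad\tilde\beta_u(\lambda)\le\tilde\beta_v(\lambda)\ \text{ for all }\lambda. \tag{2}
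$$

Put $\pi_v=\sum_{u:uv\in E}\operatorname{sign}(y_v-y_u)$. Differentiating the collapsed criterion shows that a cell $A$ has value

$$
\tilde\beta_A(\lambda)=\bar y_A-\lambda\bar\pi_A, \tag{3}
$$

where bars denote averages over $A$. In particular, fitted values move at speed at most $\Delta$. This region-merging flow is also a limiting case of the inverse diffusion equations of Pollak, Willsky and Krim (2000); see Steidl et al. (2004) for the one-dimensional theory.

The original algorithm solves each collapsed problem by *descent* moves, which optimize one cell, and *fusion* moves, which optimize a common value for two adjacent cells.

**PROPOSITION 1.** *For almost every $y$ and all sufficiently small $\delta>0$, the following holds. Run the algorithm of Friedman et al. (2007) at $\lambda=\delta,2\delta,\dots$, continuing at each value to a point that no descent or fusion move improves. Its outputs are the values of the greedy path.*

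The proof is in the Appendix.

## 3. Optimality conditions

We work one level set at a time, as in Chambolle (2005) and Darbon and Sigelle (2006). For real $s$, let $Y_s=\{v:y_v>s\}$ and

$$
E_{\lambda,s}(W)=\lambda|\partial W|+\sum_{v\in W\oplus Y_s}|y_v-s|.
$$

Up to a term that depends on neither $W$ nor $\lambda$, this equals $\lambda|\partial W|+\sum_{v\in W}(s-y_v)$. Integrating each pixel and edge separately gives

$$
f_\lambda(\beta)=\int_{-\infty}^{\infty}E_{\lambda,s}(\{\beta>s\})\,ds. \tag{4}
$$

For a merge path, put $U_s(\lambda)=\{\tilde\beta(\lambda)>s\}$ and $F_s(\lambda)=E_{\lambda,s}(U_s(\lambda))$.

**LEMMA 1.** *The set $U_s(\lambda)$ minimizes $E_{\lambda,s}$ over available sets. The function $F_s$ is continuous and piecewise linear, and $F_s(\lambda)\le\lambda|\partial Y_s|$.*

PROOF. Let $t_k\le\lambda\le t_{k+1}$, and let $W$ be a union of cells of $P_k$. Summing the subgradient equations of the collapsed problem over these cells gives $(y-\tilde\beta)(W)\le\lambda|\partial W|$, with equality for $W=U_s(\lambda)$. Therefore

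$$
\lambda|\partial W|+\sum_{v\in W}(s-y_v)\ \ge\ \sum_{v\in W}(s-\tilde\beta_v)\ \ge\sum_{v\in U_s(\lambda)}(s-\tilde\beta_v),
$$

with equality throughout for $W=U_s(\lambda)$. This proves the first claim.

On each closed interval, $F_s$ is thus a minimum of finitely many affine functions. It is continuous, and its slope, where defined, is $|\partial U_s(\lambda)|$. Adding the optimality inequalities at two points of the same closed interval shows that $|\partial U_s(\lambda)|$ is nonincreasing. Finally, $U_s(0)=Y_s$ and $F_s(0)=0$. □

## 4. Worst-case accuracy

Let $h=\min\{|\partial W|/|W|:0<|W|\le N/2\}$.

**PROPOSITION 2.** *For all $y$, all $\lambda>0$ and every merge path,*

$$
f_\lambda(\tilde\beta(\lambda))\le6(\Delta/h)^{2/3}f_\lambda(\hat\beta(\lambda)). \tag{5}
$$

*On the $d$-dimensional grid of side $n$, the factor is at most $6(dn)^{2/3}$. Conversely, for $d\ge2$ and large $n$, there are a value of $\lambda$ and a nonempty open set of data on which the greedy path has*

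$$
f_\lambda(\tilde\beta(\lambda))\ge\tfrac1{100}\,n^{2/3}f_\lambda(\hat\beta(\lambda)).
$$

### 4.1. *The upper bound*

Write $z=\hat\beta(\lambda)$, $r=y-z$, $a=\frac12\|r\|^2$ and $b=\lambda T(z)$. After adding a constant to $y$, we may assume that $z$ has median zero. Applying the definition of $h$ to the level sets of $z$ then gives $\|z\|_1\le b/(\lambda h)$.

Fix $\tau>0$, and let $S(\cdot,\tau)$ denote soft-thresholding. For $0<s<\tau$, we bound $F_s$ by comparing with the empty set. For $-\tau<s<0$, we compare with $V$. For $|s|>\tau$, we use $F_s\le\lambda|\partial Y_s|$. By (4),

$$
f_\lambda(\tilde\beta)\le\sum_v\int_0^\tau(|y_v|-s)_+\,ds+\lambda T(S(y,\tau)). \tag{6}
$$

Since $(|y_v|-s)_+\le(|r_v|-s)_++|z_v|$, the first term is at most $a+\tau\|z\|_1$.

For the second term, note that $|S(y_v,\tau)-S(z_v,\tau)|\le|r_v|$, and that this difference vanishes unless $|z_v|>\tau/2$ or $|r_v|>\tau/2$. Also $T(S(z,\tau))\le T(z)$ and $T(x)\le\Delta\|x\|_1$. The Cauchy–Schwarz inequality gives

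$$
T(S(y,\tau))\le T(z)+\Delta\Big\{\|r\|\big(2\|z\|_1/\tau\big)^{1/2}+2\|r\|^2/\tau\Big\}.
$$

Put $K=\Delta/h\ge1$ and take $\tau=K^{2/3}\lambda h$. Then (6) becomes

$$
f_\lambda(\tilde\beta)\le a+b+K^{2/3}b+2K^{2/3}\sqrt{ab}+4K^{1/3}a\le6K^{2/3}(a+b),
$$

which is (5).

On the grid, join each ordered pair of pixels by the path that corrects the coordinates in order. Each directed edge is used at most $n^{d+1}/4$ times, so $|W|(n^d-|W|)\le|\partial W|n^{d+1}/4$. Hence $h\ge2/n$ and $K\le dn$.

### 4.2. *Example 1: an interlaced staircase*

The lower bound uses the fact that a very small perturbation can make the algorithm commit to any connected partition. This is proved in the Appendix.

**LEMMA 2.** *For every $x\in\mathbb R^V$ and $\eta>0$, there is a nonempty open set of $y$ with $\|y-x\|_\infty<\eta$ such that, on the greedy path for $y$, each group of $x$ lies in a single cell at $\lambda=\eta$.*

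Take $d=2$, $\ell=\lceil n^{2/3}\rceil$ and $k=\lfloor(n-1)/(2\ell)\rfloor$, with $n$ large enough that $k\ge1$. For $0\le i,j<n$, define

$$
x_{ij}=\min\Big\{k,\Big\lfloor\frac{j+\ell\cdot I(i\text{ odd})}{2\ell}\Big\rfloor\Big\}.
$$

This is a staircase whose odd rows are shifted by half a step. The set $A_a=\{x=a\}$ meets every row in an interval containing column $2\ell a$, so it is connected. The sets $A_{a-1}$ and $A_a$ are joined by $(n-1)\ell+n\ge n\ell$ edges.

Take $y$ from Lemma 2 with $\eta=1/5$, and put $\lambda=nk/\ell\ge\eta$. Let $\beta$ be constant on each $A_a$. Since $|y_v-\bar y|\le2k$,

$$
\langle y-\bar y,\beta\rangle\le n^2k(\max\beta-\min\beta)\le\lambda T(\beta).
$$

It follows that the constant $\bar y$ minimizes $f_\lambda$ among such vectors. The greedy fit is therefore $\bar y$.

Now consider the ramp $z_{ij}=j/(2\ell)$. We have $\|y-z\|_\infty\le6/5$ and $\lambda T(z)\le n^4/(4\ell^3)\le n^2/4$. Thus $f_\lambda(\hat\beta)\le f_\lambda(z)\le n^2$. On the other hand, $\|z-\bar z\|^2=n^2(n^2-1)/(48\ell^2)$, so

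$$
f_\lambda(\tilde\beta)=\tfrac12\|y-\bar y\|^2=(1+o(1))\,n^{8/3}/96.
$$

For $d>2$, extend $x$ and $z$ constantly in the other coordinates. Both estimates are multiplied by $n^{d-2}$. This completes the proof of Proposition 2. □

In this example the exact fit explains all but a fraction $O(n^{-2/3})$ of the variance of the data, while the algorithm returns a blank image.

## 5. Noisy images

Now let $y=\theta+\varepsilon$, where the $\varepsilon_v$ are independent and satisfy $\mathbb E e^{t\varepsilon_v}\le e^{\sigma^2t^2/2}$ for all $t$. Risk bounds for the exact solution commonly start from the inequality $f_\lambda(\hat\beta)\le f_\lambda(\theta)$. For a merge path this need not hold, because $\theta$ need not be constant on the cells. We show that it nearly holds anyway.

**PROPOSITION 3.** *Suppose that any two distinct values of $\theta$ differ by at least $g$, and that*

$$
\kappa:=12\Delta\exp\{-g^2/(10\sigma^2)\}\le1. \tag{7}
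$$

*There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le\kappa T(\theta)$ such that, simultaneously for all merge paths and all $\lambda\ge0$,*

$$
f_\lambda(\tilde\beta(\lambda))\le f_\lambda(\theta)+\lambda\Xi. \tag{8}
$$

On the square grid, (7) holds once $g\ge6.3\sigma$. There is no condition on the number of pixels, the number of gray levels or the shapes of the regions.

### 5.1. *A monotonicity formula*

The bound $F_s\le\lambda|\partial Y_s|$ is too weak here. At fixed $g/\sigma$, noise can give $Y_s$ a boundary of order $N$. To cancel this contribution, we subtract a second minimization problem posed on the same cells.

Fix a level $s$ and a set $\Theta\subset V$. Put $w_v=y_v-s$ on $\Theta$ and $w_v=s-y_v$ off $\Theta$. Call a set *anchored* if each of its connected components contains an endpoint of an edge in $\partial\Theta$. The empty set is anchored. For $\tau>0$, define

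$$
Z=\max_{R\text{ anchored}}\ \sum_{v\in R}\big\{\tau\Delta-\min(w_v,2w_v)\big\}\ \ge0. \tag{9}
$$

**LEMMA 3.** *For all data, every merge path and all $\lambda\ge0$,*

$$
F_s(\lambda)\le E_{\lambda,s}(\Theta)+\lambda Z/\tau.
$$

PROOF. Define

$$
H_\lambda(W)=\lambda|\partial W|+w(W\oplus\Theta),\qquad J_\lambda(X)=\lambda|\partial X|+w(X),
$$

and let $H(\lambda)$ and $J(\lambda)$ be their minima over available sets. Note that $H_\lambda(W)=E_{\lambda,s}(W)-E_{0,s}(\Theta)$. Put

$$
\Phi(\lambda)=H(\lambda)-J(\lambda)-\lambda|\partial\Theta|.
$$

Since $J\le0$, it suffices to prove $\Phi(\lambda)\le\lambda Z/\tau$.

By Lemma 1, $H$ is continuous and is attained at $U=U_s(\lambda)$. The function $J$ can only jump upward, since the family of available sets shrinks. So $\Phi$ is piecewise linear, with finitely many jumps, all downward. Also $H(0)=\sum_v\min(w_v,0)\le J(0)$, so $\Phi(0)\le0$. It remains to show that

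$$
\frac{\Phi(\lambda)+Z}{\lambda+\tau}\quad\text{is nonincreasing.} \tag{10}
$$

Fix $\lambda$, different from every $t_k$, at which $H$ and $J$ are differentiable. Each derivative is then the boundary size of any corresponding minimizer.

*The two problems agree away from $\partial\Theta$.* We use an exchange on connected components, similar to the one in disagreement percolation [van den Berg (1993)]. Let $D=U\oplus\Theta$, and let $X$ attain $J(\lambda)$. Let $R$ be the union of the anchored components of $D\cup X$, and let $Q$ be the union of the other components. Set

$$
D_1=D\cap R,\quad D_2=D\cap Q,\quad X_1=X\cap R,\quad X_2=X\cap Q,\quad W_1=\Theta\oplus D_1.
$$

No edge joins $R$ to $Q$, and no edge of $\partial\Theta$ touches $Q$. Hence no edge of $\partial W_1$ or $\partial X_1$ touches $Q$. For every $C\subset Q$, we therefore have disjoint unions

$$
\partial(W_1\oplus C)=\partial W_1\sqcup\partial C,\qquad\partial(X_1\cup C)=\partial X_1\sqcup\partial C, \tag{11}
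$$

and consequently

$$
H_\lambda(W_1\oplus C)=H_\lambda(W_1)+J_\lambda(C),\qquad J_\lambda(X_1\cup C)=J_\lambda(X_1)+J_\lambda(C).
$$

The sets $U=W_1\oplus D_2$ and $X=X_1\cup X_2$ are available. By (11), none of the boundaries of $W_1,D_2,X_1,X_2$ contains an edge inside a cell. So these four sets are available too.

Comparing $U$ with $W_1\oplus X_2$ gives $J_\lambda(D_2)\le J_\lambda(X_2)$. Thus $X_1\cup D_2$ also attains $J(\lambda)$. Comparing $X$ with $X_2$ gives $J_\lambda(X_1)\le0$, and so $w(X_1)\le0$.

*The differential inequality.* Evaluate $\Phi$ and $\Phi'$ using the minimizers $W_1\oplus D_2$ and $X_1\cup D_2$. The contributions of $D_2$ cancel, leaving

$$
\Phi'=|\partial W_1|-|\partial X_1|-|\partial\Theta|\le|\partial D_1|\le\Delta|R|
$$

and

$$
\Phi-\lambda\Phi'=w(D_1)-w(X_1)\ge w(D_1)+w(X_1)\ge\sum_{v\in R}\min(w_v,2w_v).
$$

The last step holds because each pixel of $R$ lies in one or both of $D_1$ and $X_1$. Since $R$ is anchored, the two displays give $\Phi-(\lambda+\tau)\Phi'\ge-Z$. This proves (10). □

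PROOF OF PROPOSITION 3. Let $\mu_0<\dots<\mu_M$ be the values of $\theta$. For $1\le j\le M$, put

$$
g_j=\mu_j-\mu_{j-1},\quad s_j=\tfrac12(\mu_{j-1}+\mu_j),\quad\Theta_j=\{\theta>s_j\},\quad U_j=U_{s_j}(\lambda).
$$

Let $Z_j$ be the quantity (9) for $s_j$, $\Theta_j$ and $\tau_j=g_j/(30\Delta)$.

The vector $z=\mu_0+\sum_jg_j\mathbf 1_{U_j}$ rounds $\tilde\beta$ to the nearest gray level. It is constant on the cells, so $f_\lambda(\tilde\beta)\le f_\lambda(z)$. For $\mu_{j-1}<s<\mu_j$, the level sets of $z$ and $\theta$ are $U_j$ and $\Theta_j$, and $E_{\lambda,s}(U_j)-E_{\lambda,s}(\Theta_j)$ is affine in $s$. By (4) and Lemma 3,

$$
f_\lambda(z)-f_\lambda(\theta)=\sum_jg_j\{F_{s_j}(\lambda)-E_{\lambda,s_j}(\Theta_j)\}\le30\Delta\lambda\sum_jZ_j.
$$

This proves (8) with $\Xi=30\Delta\sum_jZ_j$, which depends on neither $\lambda$ nor the path.

To bound its mean, fix $j$ and let $c_v=g_j/30-\min(w_v,2w_v)$. These variables are independent, and $w_v=|\theta_v-s_j|\pm\varepsilon_v$ with $|\theta_v-s_j|\ge g_j/2$. Put $t=g_j/(3\sigma^2)$ and $q=e^{-g^2/(10\sigma^2)}$. Then

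$$
\mathbb Ee^{tc_v}\le e^{tg_j/30}\big(e^{-tg_j/2+t^2\sigma^2/2}+e^{-tg_j+2t^2\sigma^2}\big)=2e^{-g_j^2/(10\sigma^2)}\le2q.
$$

A given pixel lies in at most $(e\Delta)^{k-1}$ connected sets of size $k$ [see, e.g., Borgs et al. (2013)]. The edges of $\partial\Theta_j$ have at most $2|\partial\Theta_j|$ endpoints, and $Z_j$ is at most the sum of $c(C)_+$ over connected sets $C$ containing one of them. Using $x_+\le e^{tx}/(et)$ and $2e\Delta q<1/2$, we get

$$
\mathbb EZ_j\le\frac{2|\partial\Theta_j|}{et}\sum_{k\ge1}(e\Delta)^{k-1}(2q)^k\le\frac{24\sigma^2q}{eg_j}|\partial\Theta_j|.
$$

By (7), $g_j^2\ge10\sigma^2\log12$. Hence $30\Delta\,\mathbb EZ_j\le\kappa g_j|\partial\Theta_j|$. The result follows because $\sum_jg_j|\partial\Theta_j|=T(\theta)$. □

### 5.2. *Risk bounds*

Let $T_0(\theta)$ be the number of edges across which $\theta$ jumps, and let

$$
\rho=\sup\{\langle\varepsilon,x\rangle:\bar x=0,\ T(x)\le1\}.
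$$

**COROLLARY 1.** *In the setting of Proposition 3, suppose that $\mathbb P(\rho>\lambda)\le(4N)^{-2}$. Then every merge path satisfies*

$$
\mathbb E\|\tilde\beta(\lambda)-\theta\|^2\le8\min\{\lambda T(\theta),\,8\Delta\lambda^2T_0(\theta)\}+4\kappa\lambda T(\theta)+16\sigma^2. \tag{12}
$$

PROOF. Given (8), the argument is standard. With $x=\tilde\beta-\theta$, that inequality reads

$$
\tfrac12\|x\|^2\le\langle\varepsilon,x\rangle+\lambda\{T(\theta)-T(\tilde\beta)\}+\lambda\Xi.
$$

Let $\omega=\sqrt N|\bar\varepsilon|$ if $\rho\le\lambda$, and $\omega=\|\varepsilon\|$ otherwise. In either case, $\langle\varepsilon,x\rangle\le\omega\|x\|+\lambda T(x)$. Only the jump edges of $\theta$ contribute to $T(x)+T(\theta)-T(\tilde\beta)$, so this expression is at most $2\min\{T(\theta),(2\Delta T_0(\theta))^{1/2}\|x\|\}$. Using $a\|x\|\le a^2+\|x\|^2/4$, we obtain

$$
\|x\|^2\le8\min\{\lambda T(\theta),\,8\Delta\lambda^2T_0(\theta)\}+4\lambda\Xi+8\omega^2.
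$$

Finally, $\mathbb E\varepsilon_v^4\le16\sigma^4$, so $\mathbb E\omega^2\le\sigma^2+4\sigma^2N\,\mathbb P(\rho>\lambda)^{1/2}\le2\sigma^2$. □

We have $\rho\le\max_k|\langle a_k,\varepsilon\rangle|$, where the $a_k$ are the columns of the pseudoinverse of the edge–vertex incidence matrix. Hütter and Rigollet (2016, Propositions 4 and 6) show that $\|a_k\|\le C\sqrt{\log n}$ on the square grid, and $\|a_k\|\le C_d$ for $d\ge3$. By a union bound, the corollary applies with $\lambda$ of order $\sigma\log n$ and $\sigma\sqrt{\log n}$, respectively.

Apart from constants and the term containing $\kappa$, (12) is their pair of bounds for the exact solution. For example, a square image satisfying (7) with $T(\theta)=O(\sigma n)$ is recovered with error $O(\sigma^2n^{-1}\log n)$ per pixel.

### 5.3. *Example 2: a faint edge*

The exact solution satisfies (8) with $\Xi=0$ at every contrast. The algorithm does need a contrast condition.

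**PROPOSITION 4.** *There is a constant $p>0$ with the following property. For even $n$, let $\theta$ equal $2p$ on the left half of the $n\times n$ grid and $p$ on the right half. There are independent, bounded, mean-zero errors, with densities and with $\sigma=1$, for which the greedy path satisfies*

$$
\mathbb E\inf_{\lambda\ge0}\ n^{-2}\|\tilde\beta(\lambda)-\theta\|^2\ge p^2/16.
$$

*For the same data and a suitable $\lambda$, $\mathbb E\,n^{-2}\|\hat\beta(\lambda)-\theta\|^2=O(n^{-1}\log n)$.*

PROOF. Let $\eta=p/(2n)$. For $1\le i,j\le n$, take

$$
y_{ij}=b_{ij}+\eta(i+j+\xi_{ij}),
$$

where $b_{ij}$ is Bernoulli with mean $\theta_{ij}-\eta(i+j)\in[0,2p]$ and $\xi_{ij}$ is uniform on $(-\frac12,\frac12)$, all independent. Then $\mathbb Ey=\theta$. For small $p$ we have $0\le y_{ij}\le2$, so Hoeffding's lemma allows $\sigma=1$. The claim about $\hat\beta$ follows from the proof of Corollary 1 with $\Xi=0$.

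Call a pixel open if $b_{ij}=0$, and call a path increasing if each step raises one coordinate by 1. The data increase along any open increasing path. By (2), $\tilde\beta(\lambda)$ is nondecreasing along it for every $\lambda$.

Put $m=n/2$, and pair each $u\in\{1,\dots,m\}^2$ with $v=u+(m,m)$. These pairs are disjoint. For small enough $p$, an open increasing path joins $u$ to $v$ with probability at least $1/2$, uniformly in $m$ (Appendix A.3). On this event $\tilde\beta_u\le\tilde\beta_v$ for all $\lambda$, whereas $\theta_u-\theta_v=p$. The pair then contributes at least $p^2/2$ to the squared error. Summing over the $m^2$ pairs gives the result. □

## 6. Discussion

Permanent fusion is exact on a chain, loses at most a constant factor on bounded-degree expanders, and can lose a factor of order $n^{2/3}$ on a grid. For images with well-separated gray levels, the standard risk bounds survive at a signal-to-noise ratio that does not grow with the image. Propositions 3 and 4 locate the required contrast up to a constant factor, for the class of independent sub-Gaussian errors.

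The errors in Example 2 are not identically distributed. We have not determined whether the greedy path is consistent at every contrast, or for smooth images, under i.i.d. Gaussian noise. Our upper bounds also assume that each collapsed problem is solved exactly, which descent and fusion moves need not achieve when the step in $\lambda$ is large.

## APPENDIX

**A.1. Proof of Proposition 1.** By (3), adjacent cells $A$ and $B$ meet at $\lambda=(\bar y_A-\bar y_B)/(\bar\pi_A-\bar\pi_B)$. There are finitely many possible partitions and vectors $\pi$. A simultaneous meeting of two different pairs, or a meeting at height zero, therefore imposes one of finitely many nontrivial linear equations on $y$. We exclude these cases and ties in $y$. (Height zero is excluded because the original algorithm collapses only nonzero values.)

Suppose that $A$, coming from above, meets $B$ at $t_{k+1}$, and that $m$ edges join them. Let $a(\lambda)$ and $b(\lambda)$ be the values given by (3) when these edges are omitted. With all other edge signs fixed, the two-cell problem has a fused solution exactly when

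$$
|a-b|\le\lambda m(|A|^{-1}+|B|^{-1}).
$$

The difference between $a-b$ and the right side is affine and decreases to zero at $t_{k+1}$, where $a-b>0$. So the inequality holds just after $t_{k+1}$. Hence the greedy path still solves the problem on $P_k$ for a short time after $t_{k+1}$.

We now use induction over the steps. For small $\delta$, a step contains at most one meeting, so $\tilde\beta(\lambda)$ solves the problem on the cells inherited from $\lambda-\delta$. The warm start has criterion within $O(\delta)$ of the minimum. By strong convexity, all iterates stay within $O(\sqrt\delta)$ of $\tilde\beta(\lambda)$. These estimates are uniform up to the last meeting, after which there is only one cell.

In this neighborhood, at most one pair of adjacent cells can be tied. The criterion is therefore a sum of univariate quadratics and one term $\lambda m|\beta_A-\beta_B|$. Consider a point that no move improves. If $\beta_A\ne\beta_B$, the criterion is differentiable there, so the point is the minimizer. If $\beta_A=\beta_B$, the directional derivative in these two variables is linear on each side of the diagonal. It is nonnegative along the axes and the diagonal, hence in every direction, and again the point is the minimizer. Collapsing its groups gives the greedy partition. □

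**A.2. Proof of Lemma 2.** We use induction on $N$ minus the number of groups of $x$. If all groups are single pixels, there is nothing to prove. Otherwise, choose a group $A$ with $|A|\ge2$ and a pixel $v\in A$ such that $A'=A\setminus\{v\}$ is connected. Let $m\ge1$ be the number of edges from $v$ to $A'$.

Form $x'$ by adding $\varsigma\alpha$ to $x_v$, where $\varsigma=\pm1$ and $0<\alpha<\eta/2$ is small. Suppose that the cells are the groups of $x'$, with edges between cells ordered as in $x'$. By (3),

$$
\frac d{d\lambda}(\tilde\beta_v-\tilde\beta_{A'})=c-\varsigma m(1+|A'|^{-1}),
$$

where $c$ comes from the edges leaving $A$ and depends on neither $\varsigma$ nor $\alpha$. Choose $\varsigma$ with $\varsigma c\le0$. The two cells then approach each other at speed at least 1.

Apply the induction hypothesis to $x'$ with $\eta'=\alpha/\{4(1+\Delta)\}$, and let $y$ lie in the resulting open set. Up to time $\eta'$, the fit stays within $\alpha/4$ of $x'$. So at time $\eta'$ the cells are exactly the groups of $x'$, ordered as above, and the gap between $v$ and $A'$ is at most $3\alpha/2$.

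Up to time $2\alpha$, the fit stays within $(2+2\Delta)\alpha$ of $x$. For small $\alpha$, cells in different groups of $x$ cannot fuse during this time. Hence $v$ joins $A'$ by time $\eta'+3\alpha/2<\eta$. Also $\|y-x\|_\infty<\eta$. □

**A.3. Open increasing paths.** We include the usual contour argument for oriented percolation [see Durrett (1984)]. Work in the box $\{0,\dots,m\}^2$ with coordinates $(x_1,x_2)$, where sites are closed independently with probability at most $2p$.

Suppose that the origin is open, but the set $C$ reached from it by open increasing paths does not contain $(m,m)$. Take the component of the complement of $C$ that contains $(m,m)$. Its edge boundary is crossed by a self-avoiding dual path, running from the left or top side of the box to the bottom or right side, with $C$ on its right. Let $L$ be the length of this path.

Along the path, $x_1-x_2$ goes from negative to positive. So at least $L/2$ steps go east or south, and there are at most $2L$ possible starting points. Each east or south step crosses an increasing edge leaving $C$, whose far end must be closed. A site is the far end of at most two such edges, so the path specifies at least $L/4$ closed sites. The probability that no open increasing path joins the two corners is thus at most

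$$
2p+\sum_{L\ge1}2L\,3^L(2p)^{L/4},
$$

which is below $1/2$ for small $p$. □
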